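# Nested SWALP: The Quasi-Polynomial Cost of Minimizing Quadratics from Inexact Gradients Far Below One Bit per Weight

Claude

*Autonomous unpublished manuscript*

## Abstract

In SWALP, an accelerator runs low-precision SGD and streams its iterates to a host that averages them. We ask how little memory the accelerator can have. For quadratics with condition number $\kappa$ in sufficiently high dimension $d$, a total of $d/m$ bits is enough, for any $m$. A nested form of averaging reaches error $\varepsilon$ with $\varepsilon^{-2}(m\ell)^{O(\ell)}$ gradients with bounded noise, where $\ell\approx\log(\kappa\log(1/\varepsilon))$.

Our main result is a lower bound that matches this up to a constant in the exponent. It applies to methods that tolerate gradient errors of relative size $m^{-1/100}$, which are fixed in advance and may persist over time. When $\kappa$ and $1/\varepsilon$ lie between large constants and small powers of $m$, and $d$ is large, every such method needs $m^{\Omega(\ell)}$ gradients. This holds even if the host sees every gradient and has unlimited resources.

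## 1 Introduction

Fast memory is a scarce resource in training, and saving it is a main purpose of low-precision arithmetic. SWALP (Yang et al., 2019) saves it by dividing the work. The accelerator holds only low-precision weights, while a host keeps their running average and never has to reply. For quadratic objectives, and in the absence of overflow, Yang et al. prove that this average converges to the exact minimizer however coarse the quantization is.

The host thus obtains an answer that the accelerator could not have stored. The usual reason that optimization needs at least one bit per weight, namely that the answer must fit in memory, no longer applies. SWALP itself still stores a number for every weight. This leaves two questions. Is there any minimum number of bits per weight? If not, what does less memory cost?

We answer both for high-dimensional quadratics with slightly inexact gradients. There is no minimum, but the cost is quasi-polynomial. With $1/m$ bits per weight, the number of gradients is a power of $m$ whose exponent grows like $\log\kappa$. Let $\ell=\lceil\log_2(2\kappa\ln(4/\varepsilon))\rceil$. Our contributions are as follows.

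- We introduce Nested SWALP. When $d\ge(Cm\ell)^2$, it reaches error $\varepsilon$ with $d/m$ bits and $\varepsilon^{-2}(m\ell)^{O(\ell)}$ gradients. The host takes a plain average. The method tolerates bounded unbiased noise, together with systematic errors of relative size $\varepsilon/8$ that are fixed in advance.
- We prove that every algorithm with $d/m$ bits needs $\min\{m^{\ell/200},d/m\}$ gradients if it tolerates such systematic errors of relative size $m^{-1/100}$. This holds for large $m$, for $\kappa_0\le\kappa\le m^{1/100}$, and for $m^{-1/200}\le\varepsilon\le1/100$. The number format, the update rule and the host's estimator are all unrestricted.
- We deduce a sharp change near linear memory. For each $a\in(0,1)$ there is a constant condition number at which, for constant accuracy and errors of relative size $d^{-a/100}$, having $d$ bits allows $O(1)$ gradients, while having $d^{1-a}$ bits forces $d^{1-a}$ gradients.

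The systematic errors do not make the problem hard by themselves. Gradient descent with full memory solves our hard instances in $O(\kappa\log(1/\varepsilon))$ steps. Our lower bound does need these errors, and we do not prove it for exact gradients or for independent noise alone.

## 2 Related Works

**Low-Precision Training.** Li et al. (2017) analyze the noise floor of SGD with stochastic rounding. HALP (De Sa et al., 2018) removes the floor by re-centering the number format, and SWALP removes it for quadratics by averaging. Recent work studies training without master weights (Nikdan et al., 2026) and scaling laws for rounded SGD (Wang and Mahoney, 2026). These methods store a number for each weight being trained. Weare and Webber (2023) average sparsified iterates to solve linear systems under an $\ell_1$-type contraction assumption. We assume only a bound on the condition number.

**Memory-Bounded Optimization.** We use the memory model of Woodworth and Srebro (2019), with a host added. Lower bounds in that model have mainly concerned nonsmooth optimization and feasibility with more than $d$ bits (Marsden et al., 2022; Menart et al., 2026; Yu and Blanchard, 2026). For quadratics with unlimited memory, the tight lower bound in high dimension is $\Omega(\sqrt\kappa\log(1/\varepsilon))$, including for randomized algorithms (see Dereziński et al., 2026; Shamir, 2026).

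**Time–Space Tradeoffs.** Our algorithm uses the recursion of Savitch (1970) on blocks of coordinates, as Barnes et al. (1998) did for graph reachability. Edmonds et al. (1999) proved a quasi-polynomial lower bound for reachability in a restricted pebbling model. Our lower bound has a similar shape. It allows arbitrary computation and requires robustness to errors, in the spirit of Miller (1975). Time-varying data has also been used for memory lower bounds when linear systems are accessed through samples; see the discussion in Chakrabarti et al. (2026).

Our proof takes a union bound over memory states at the start of a time window, following Borodin and Cook (1982). It also uses Gaussian conditioning (Bolthausen, 2014) and Gaussian integration by parts (see Anderson et al., 2010). The new ingredients are Lemma 1 and the induction over time scales built on it.

## 3 Methods

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $C$ is an absolute constant whose value may change. Split the coordinates into $n$ blocks, where $2\le n\le d$, each of size at most $d_0=\lceil d/n\rceil$. Let $\Pi_i$ be the projection onto block $i$, and put $r=64n^2$.

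### 3.1 Quantization

Every stored vector is supported on one block and has one shared exponent. As in QSGD (Alistarh et al., 2017), its Euclidean norm sets the scale.

Given such a vector $z$, let $\sigma$ be the least power of two that is at least $\max(1,\|z\|)$. Define $Q(z)$ by unbiased stochastic rounding of each entry of the block to an adjacent multiple of $\delta=\sigma/(r\sqrt{d_0})$. Then
$$
\mathbb E Q(z)=z,\qquad \mathbb E\|Q(z)-z\|^2\le\frac{1+\|z\|^2}{r^2},\qquad \|Q(z)-z\|\le\frac{2(1+\|z\|)}r. \tag{1}
$$
The integer vector $Q(z)/\delta$ has $\ell_1$ norm at most $(r+1)d_0$. There are at most $2^{d_0}\binom{(r+2)d_0}{d_0}$ such vectors, so it can be stored in $O((d/n)\log n)$ bits.

### 3.2 Algorithm

The routine $\mathrm{Run}_k(x,i)$ estimates block $i$ of the point reached from $x$ by $2^k$ gradient steps. It cannot store the midpoint of that trajectory. It therefore keeps one random block of the midpoint, rescales it, and continues from there. Averaging $r$ repetitions brings the variance back down.

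> **Algorithm 1: Nested SWALP**
>
> $\mathrm{Run}_0(x,i)$: query a gradient $g$ at $x$ and return $\Pi_i(x-g/\kappa)$.
>
> $\mathrm{Run}_{k+1}(x,i)$: set $z\leftarrow0$, repeat the following $r$ times, and return $z$.
> 1. Draw $j$ uniformly from $\{1,\dots,n\}$.
> 2. Set $y\leftarrow Q(n\,\mathrm{Run}_k(x,j))$.
> 3. Set $z\leftarrow Q(z+\mathrm{Run}_k(y,i)/r)$.
>
> **Accelerator:** for each of $\lceil8n^2/\varepsilon^2\rceil$ rounds, draw $i$ uniformly and send $n\,\mathrm{Run}_\ell(0,i)$ to the host.
>
> **Host:** return the average $\hat w$ of the vectors received.

Each step reads one block of the gradient at a point supported on one block.

### 3.3 Counting All Stored Numbers

An *$S$-bit one-way algorithm* has a state in $\{0,1\}^S$, free access to the time $t$, and a free read-only random string. At step $t$, these determine a query $x_t\in\mathbb R^d$. The algorithm receives a gradient $g_t$ and computes its next state by an arbitrary measurable rule. After $T$ steps, the host outputs any measurable function $\hat w$ of the random string and of all the queries and gradients.

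The $S$ bits include everything kept between gradients, such as weights, momentum, error feedback and exponents. The host's only restriction is that it cannot reply.

## 4 Convergence Analysis

We first bound the cost of Algorithm 1 (Sec 4.1). We then prove a lower bound for all one-way algorithms (Sec 4.2) and combine the two (Sec 4.3). Full proofs of the theorems and lemmas are in the appendix.

### 4.1 Convergence of Nested SWALP for Quadratic Objectives

Let $f(w)=\frac12(w-w^*)^\top A(w-w^*)$, with $I\preceq A\preceq\kappa I$ and $\|w^*\|\le1$. The gradient returned at step $t$ is
$$
g_t=A(x_t-w^*)+B_tx_t+\xi_t .
$$
The noise $\xi_t$ has mean zero given everything that precedes it, and $\|\xi_t\|\le\kappa$. The matrices $B_t$ describe systematic errors in computing the gradient. They are fixed before training, need not be symmetric, and satisfy $\|B_t\|\le\gamma$. The case $\gamma=0$ is the usual unbiased setting.

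Call this class of instances $\mathcal P(d,\kappa,\gamma)$. An algorithm has *accuracy $\varepsilon$* if $\mathbb E\|\hat w-w^*\|^2\le\varepsilon^2$ on every instance. Recall that $\ell=\lceil\log_2(2\kappa\ln(4/\varepsilon))\rceil$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\kappa,m\ge1$, $0<\varepsilon\le1$, $0\le\gamma\le\varepsilon/8$ and $d\ge(Cm\ell)^2$. For a suitable $n$, Algorithm 1 has accuracy $\varepsilon$ on $\mathcal P(d,\kappa,\gamma)$, stores at most $d/m$ bits, and uses*
$$
T\le\varepsilon^{-2}(Cm\ell)^{4\ell+4}
$$
*gradients.*

Any positive number of bits per weight is therefore enough in high dimension. The bound does not depend on $d$. For fixed $m$ and $\kappa$ it is $\varepsilon^{-2-o(1)}$, close to the $\varepsilon^{-2}$ of SWALP.

### 4.2 A Lower Bound for All One-Way Algorithms

The hard Hessian is built from a Gaussian orthogonal ensemble matrix $W$. This is a symmetric $d\times d$ matrix with independent entries, distributed as $\mathcal N(0,1/d)$ above the diagonal and $\mathcal N(0,2/d)$ on it. Its Chebyshev polynomials are
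$$
U_{-1}=0,\qquad U_0=I,\qquad U_{k+1}=WU_k-U_{k-1}.
$$
The minimizer will be a combination of the vectors $U_ke_1$, with substantial weight on large $k$. We measure progress by the largest $k$ for which the algorithm can produce vectors $a,b$ of bounded norm with $a^\top U_kb$ non-negligible.

Let $E$ be an independent $d\times d'$ matrix with independent $\mathcal N(0,1/d)$ entries, for any $d'\ge0$. Put $\mathbf W=[\,W\ \ E\,]$. Consider a deterministic procedure that adaptively chooses at most $p$ vectors $z\in\mathbb R^{d+d'}$ and observes each $\mathbf Wz$. Let the columns of $Z$ be the Gram–Schmidt orthonormal basis of their span. Let $Z_0$ consist of the first $d$ rows of $Z$, and put $Y=\mathbf WZ$. Define
$$
s_i(a)=\|Z_0^\top U_ia\|+\|Y^\top U_ia\|+\|Z_0^\top U_{i-1}a\| .
$$

**Lemma 1.** *There are absolute constants $C_0,C$ with the following property. Let $K,p\ge2$ be integers with $d\ge C_0K^6p$. Let $\mathcal S\subseteq\mathbb R^d$ be a subspace of dimension at most $p/10$ that is determined by the observations. With probability at least $1-2K^2e^{-p/2}$, we have $\|W\|\le3$, $\|Y\|\le6$, and*
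$$
|a^\top U_{i+j+1}b|\le C\,s_i(a)\,s_j(b)+CK^4\sqrt{p/d}\,\|a\|\|b\| \tag{2}
$$
*for all $a,b\in\mathcal S$ and all $i,j\ge0$ with $i+j+1\le K$.*

Lemma 1 says that a correlation of high degree must factor through the observed vectors. A small correlation is therefore roughly squared when the degree doubles.

We apply this to windows of time. Lengthening the windows by a factor $m^{1/40}$ increases correlations by at most a small power of $m$, because the errors $B_t$ limit cancellation between windows. Doubling the degree repairs this loss. Small memory lets us apply the lemma inside every window, by a union bound over its starting state. Hence the reachable degree at most doubles each time $T$ grows by a factor $m^{1/40}$.

**Theorem 2.** *There are absolute constants $m_0,\kappa_0$ with the following property. Suppose that*
$$
d\ge m\ge m_0,\qquad \kappa_0\le\kappa\le m^{1/100},\qquad m^{-1/200}\le\varepsilon\le\tfrac1{100},\qquad \gamma\ge m^{-1/100}.
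$$
*Every one-way algorithm with at most $d/m$ bits and accuracy $\varepsilon$ on $\mathcal P(d,\kappa,\gamma)$ uses*
$$
T\ge\min\{m^{\ell/200},\ d/m\}
$$
*gradients. This holds even when every $\xi_t$ is zero.*

Some cap in terms of $d$ is unavoidable, since an unrestricted host can eventually learn the whole Hessian. We have not optimized the numerical constants.

### 4.3 The Resulting Tradeoff

**Corollary 1.**

1. *Under the hypotheses of Theorem 2, with $m_0$ sufficiently large, let $\gamma=m^{-1/100}$ and $d\ge m^{8\ell+10}$. The least number $T^*$ of gradients that suffices with $d/m$ bits satisfies*
$$
m^{\ell/200}\le T^*\le m^{8\ell+9}.
$$
*In particular, $T^*=\exp(\Theta(\log^2m))$ when $\kappa=m^{1/100}$.*
2. *For every $a\in(0,1)$ there is a constant $\kappa$ such that the following holds for $\varepsilon=1/100$, $\gamma=d^{-a/100}$ and all large $d$. With $d$ bits, a number of gradients independent of $d$ suffices. With $d^{1-a}$ bits, at least $d^{1-a}$ gradients are necessary.*

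*Proof.* The first part follows from Theorems 1 and 2, since $\gamma\le\varepsilon/8$, $\varepsilon^{-2}\le m$ and $C\ell\le m$. For the second, choose $\kappa\ge\kappa_0$ so that $a\ell\ge200$. Apply Theorem 1 with $m=1$ and Theorem 2 with $m=d^a$. ∎

## 5 Conclusion

Weight averaging lets an accelerator minimize a high-dimensional quadratic with an arbitrarily small fraction of a bit per weight. In the range of Corollary 1, and under small systematic gradient errors, the cost is $m^{\Theta(\log(\kappa\log(1/\varepsilon)))}$. No number format or host estimator improves on nested averaging by more than a constant in the exponent. It remains open whether the lower bound holds with $\gamma=0$, and what the tradeoff is when $\kappa$ is much larger than $m$.

## A Overview

Sec B proves Theorem 1, Sec C proves Lemma 1, and Sec D proves Theorem 2. We use three standard facts. In the first two, $G$ is a standard Gaussian vector in a Euclidean space.

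- **Integration by parts.** For a polynomial vector field $\Delta$, $\mathbb E\langle G,\Delta(G)\rangle=\mathbb E\operatorname{div}\Delta(G)$.
- **Concentration** (Pisier, 1986). For a polynomial $F$ and $p\ge2$,
$$\|F(G)-\mathbb EF(G)\|_{L^p}\le C\sqrt p\,\big\|\|\nabla F(G)\|\big\|_{L^p}.$$
- **Norm bounds** (Davidson and Szarek, 2001). For $u\ge0$, $\Pr(\|W\|>2+u)\le2e^{-du^2/4}$. A $d\times k$ matrix with $k\le d$ and independent $\mathcal N(0,1/d)$ entries has norm above $2+u$ with probability at most $e^{-du^2/2}$.

The Chebyshev polynomials have generating function $\sum_kq^kU_k=((1+q^2)I-qW)^{-1}$. They satisfy
$$
U_iU_j=\sum_{s=0}^{\min(i,j)}U_{i+j-2s},\qquad U_{i+j+1}=U_iWU_j-U_{i-1}U_j-U_iU_{j-1}. \tag{3}
$$
Write $\partial_H$ for the derivative with respect to $W$ in direction $H$. Then
$$
\partial_HU_k=\sum_{s+t=k-1}U_sHU_t,\qquad \|U_k\|\le(k+1)\exp\!\big(k\sqrt{(\|W\|-2)_+}\big). \tag{4}
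$$
The first formula comes from differentiating the generating function. For the second, the scalar polynomial is bounded by $k+1$ on $[-2,2]$. At $\pm2\cosh\vartheta$ its absolute value is $\sum_{j=0}^ke^{(k-2j)\vartheta}$, and $2\cosh\vartheta-2\ge\vartheta^2$.

## B Proof for Theorem 1

A call to $\mathrm{Run}_k$ uses exactly $(2r)^k$ gradients, so all calls start at deterministic times. Put $\lambda_k=(1-\frac1{2\kappa})^{2^k}$.

**Mean and variance.** We claim that for each $k$ and each starting time there is a deterministic affine map $\Psi$ such that, conditionally on everything before the call,
$$
\mathbb E\,\mathrm{Run}_k(x,i)=\Pi_i\Psi(x),\qquad \mathbb E\|\mathrm{Run}_k(x,i)-\Pi_i\Psi(x)\|^2\le1+\|x\|^2, \tag{5}
$$
$$
\|\Psi(x)-w^*\|\le\lambda_k\|x-w^*\|+2\gamma(1-\lambda_k). \tag{6}
$$
These imply
$$
\|\Psi(x)\|^2\le(\|x\|+2)^2\le5(1+\|x\|^2),\qquad \mathbb E\|\mathrm{Run}_k(x,i)\|^2\le6(1+\|x\|^2). \tag{7}
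$$

For $k=0$, take $\Psi(x)=x-(A(x-w^*)+B_tx)/\kappa$. The assumptions on $\xi_t$ give (5). Also,
$$\|\Psi(x)-w^*\|\le\Big(1-\frac{1-\gamma}\kappa\Big)\|x-w^*\|+\frac\gamma\kappa,$$
which gives (6) because $\gamma\le1/2$.

Assume the claim for $k$, and consider $\mathrm{Run}_{k+1}(x,i)$. Put $V=1+\|x\|^2$. In repetition $s$, let $\Psi_s$ and $\Psi_s'$ be the maps of the two recursive calls, and let $u_s$ be the output of the second. Condition on the past at the start of that repetition. By (1) and (7),
$$
\mathbb Ey=\Psi_s(x),\qquad \mathbb E(1+\|y\|^2)\le(1+r^{-2})(1+6n^2V)\le8n^2V .
$$
Since $\Psi_s'$ is affine, $\mathbb Eu_s=\Pi_i\Psi_s'(\Psi_s(x))$. By (7), $\mathbb E\|u_s\|^2\le48n^2V$.

Each composition $\Psi'_s\circ\Psi_s$ satisfies (6) with $\lambda_k^2=\lambda_{k+1}$. So does their average, which we take as $\Psi$. This proves (6) and the first half of (5).

Now condition only on the past at the start of the call. Let $z_s$ be the accumulator after $s$ repetitions, and let $v_s=\mathbb E\|z_s-\mathbb Ez_s\|^2$. The centered $u_s$ and the rounding errors are martingale differences. The mean of $z_{s-1}+u_s/r$ has squared norm at most $5V$. If $v_{s-1}\le V$, it follows that $\mathbb E\|z_{s-1}+u_s/r\|^2\le7V$. Hence
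$$
v_s\le v_{s-1}+\frac{48n^2V+1+7V}{r^2}\le v_{s-1}+\frac Vr .
$$
By induction $v_s\le sV/r$, and the claim follows.

**Accuracy.** Each vector sent to the host has conditional second moment at most $6n^2$. Its conditional mean is deterministic and lies within $\lambda_\ell+2\gamma\le\varepsilon/2$ of $w^*$. Therefore
$$\mathbb E\|\hat w-w^*\|^2\le\frac{\varepsilon^2}4+\frac{6n^2}{8n^2/\varepsilon^2}=\varepsilon^2 .$$

**Memory.** We first bound the exponents. Let $\Gamma_0=4$ and $\Gamma_{k+1}=16n\Gamma_k^2$. We claim that every vector $v$ stored or returned within $\mathrm{Run}_k(x,i)$ satisfies $1+\|v\|\le\Gamma_k(1+\|x\|)$. For $k=0$ this follows from (7) and $\|\xi_t\|\le\kappa$. For the inductive step, (1) gives
$$
1+\|y\|\le2n\Gamma_k(1+\|x\|),\qquad 1+\|z_s\|\le(1+2/r)^r\big(1+\max_{s'}\|u_{s'}\|\big)\le16n\Gamma_k^2(1+\|x\|).
$$
Since $16n\Gamma_\ell=(64n)^{2^\ell}$, each exponent $\log_2\sigma$ fits in $O(\ell+\log n)$ bits.

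At a query there are at most $\ell$ active recursive frames. Each holds two quantized blocks and $O(\log n)$ bits of control information. Returned values are consumed before the next query. The state therefore has $O(\ell((d/n)\log n+\ell))$ bits.

Take $n=\lceil(C_1m\ell)^2\rceil$ for a large absolute constant $C_1$, and take $C=5C_1$ in the theorem. Then $n\le d$, the state has at most $d/m$ bits, and
$$T=\lceil8n^2/\varepsilon^2\rceil(128n^2)^\ell\le\varepsilon^{-2}(Cm\ell)^{4\ell+4}.\qquad\blacksquare$$

## C Proof for Lemma 1

Let $\mathcal E$ be the space of matrices $[\,H\ \ F\,]$ with $H$ symmetric, equipped with the inner product
$$\langle[\,H\ \ F\,],[\,H'\ \ F'\,]\rangle=\tfrac d2\operatorname{tr}(HH')+d\operatorname{tr}(F^\top F').$$
Then $\mathbf W$ is a standard Gaussian in $\mathcal E$. Summing over an orthonormal basis of the symmetric matrices shows that, on that space,
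$$
H\mapsto F_1HF_2+(F_1HF_2)^\top\quad\text{has trace}\quad \operatorname{tr}F_1\operatorname{tr}F_2+\operatorname{tr}(F_1F_2^\top). \tag{8}
$$
Put $M=\max_{0\le k\le K}\|U_k\|$ and $\tau_s=\operatorname{tr}(U_s)/d$.

**Lemma 2.** *If $K,p\ge2$ and $d\ge C_0K^6p$, then $\|M\|_{L^{4p}}\le CK$, and $\|\tau_s\|_{L^{2p}}\le CK^4\sqrt p/d$ for $1\le s\le K$.*

*Proof.* Let $u=(\|W\|-2)_+$. By (4), $M\le(K+1)e^{1+K^2u}$. The norm bound gives
$$\mathbb Ee^{4pK^2u}\le Ce^{Cp^2K^4/d}\le Ce^{Cp},$$
which proves the first claim.

By (4), the gradient of $\tau_s$ in $\mathcal E$ has norm at most $\sqrt2KM^2/d$. Write $\mu_s=\mathbb E\tau_s$. Concentration gives
$$\|\tau_s-\mu_s\|_{L^{2p}}\le CK^3\sqrt p/d,\qquad \operatorname{Var}\tau_s\le CK^6/d^2.$$
Integrate by parts with the field $U_s$, for $1\le s<K$. By (4) and (8),
$$
\mu_{s+1}+\mu_{s-1}=\sum_{i+j=s-1}\mathbb E\Big[\tau_i\tau_j+\frac{\operatorname{tr}(U_iU_j)}{d^2}\Big]=\sum_{i+j=s-1}\mu_i\mu_j+O(K^3/d).
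$$
We have $\mu_0=1$ and $\mu_1=0$, so $\mu_2=O(K^3/d)$. For $s\ge2$,
$$\mu_{s+1}=\mu_{s-1}+\sum_{i+j=s-1,\ i,j\ge1}\mu_i\mu_j+O(K^3/d).$$
Induction now gives $|\mu_s|\le C_2sK^3/d$ for an absolute constant $C_2$. Indeed, the remaining sum is at most $C_2^2K^9/d^2$, which is at most $K^3/d$ when $C_0$ is large. ∎

We now prove Lemma 1.

**Step 1: conditioning.** Let $\mathcal H$ denote the observations, and let $\mathcal N=\{\Delta\in\mathcal E:\Delta Z=0\}$. Each observation is a linear function of $\mathbf W$ whose coefficients are determined by earlier observations. By induction on the queries, conditionally on $\mathcal H$, the matrix $\mathbf W$ is a known element of $\mathcal N^\perp$ plus a standard Gaussian in $\mathcal N$.

Let $Z_1$ be the last $d'$ rows of $Z$, so that $Y=WZ_0+EZ_1$. Given $W$, the procedure makes at most $p$ adaptive queries to $E$. After these queries are orthonormalized, their images are independent $\mathcal N(0,I/d)$ vectors. The columns of $Z_1$ lie in the span of these queries, and $\|Z_1\|\le1$. Hence
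$$\Pr(\|EZ_1\|>2+u)\le e^{-du^2/2}.$$
It follows that $\|W\|$ and $\|Y\|$ have $L^{4p}$ norms at most $C$. Also, $\|W\|\le3$ and $\|Y\|\le6$ outside an event of probability $3e^{-d/4}$.

**Step 2: a field that preserves the observations.** Fix $i,j$, and fix $\mathcal H$-measurable vectors $a,b$ of norm at most one. Put
$$
\alpha=U_ia,\qquad\beta=U_jb,\qquad P=Z_0Z_0^\top,\qquad D=I-P .
$$
Note that $0\preceq P\preceq I$ and $\operatorname{tr}P\le p$. For $v\in\mathbb R^d$, let
$$\tilde v=(I-ZZ^\top)(v,0)=(Dv,\,-Z_1Z_0^\top v).$$
Define
$$
\Delta=D\alpha\tilde\beta^\top+D\beta\tilde\alpha^\top .
$$
Its left block is the symmetric matrix $D(\alpha\beta^\top+\beta\alpha^\top)D$, and $\Delta Z=0$. With $a,b,Z$ held fixed, $\Delta$ is thus a polynomial field on $\mathcal E$ with values in $\mathcal N$.

Using $EZ_1=Y-WZ_0$ and $DWD+DWP+PWD=W-PWP$, we get
$$
\begin{aligned}
\tfrac1d\langle\mathbf W,\Delta\rangle&=\alpha^\top DWD\beta-\alpha^\top DEZ_1Z_0^\top\beta-\beta^\top DEZ_1Z_0^\top\alpha\\
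&=\alpha^\top W\beta-\alpha^\top\big(PWP+DYZ_0^\top+Z_0Y^\top D\big)\beta .
\end{aligned}\tag{9}
$$

**Step 3: its divergence.** The derivative of $\Delta$ has range in $\mathcal N$, so its trace on $\mathcal N$ equals its trace on $\mathcal E$. Since $\Delta$ depends only on $W$, only its left block contributes. By (4) and (8),
$$
\begin{aligned}
\operatorname{div}\Delta={}&\sum_{s+t=i-1}\Big[\operatorname{tr}(DU_s)\,\beta^\top DU_ta+a^\top U_tDU_sD\beta\Big]\\
&+\sum_{s+t=j-1}\Big[\operatorname{tr}(DU_s)\,\alpha^\top DU_tb+b^\top U_tDU_sD\alpha\Big].
\end{aligned}
$$
We have $|\operatorname{tr}(DU_s)/d-\tau_s|\le pM/d$ and $\tau_0=1$. Separating the terms with $s=0$ gives
$$
\tfrac1d\operatorname{div}\Delta=\beta^\top DU_{i-1}a+\alpha^\top DU_{j-1}b+\zeta, \tag{10}
$$
where
$$|\zeta|\le2M^2\sum_{s=1}^K|\tau_s|+\frac{2KM^3(p+1)}d.$$
Lemma 2 and Hölder's inequality give $\|\zeta\|_{L^p}\le CK^7p/d\le CK^4\sqrt{p/d}$.

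**Step 4: concentration.** Define $X=a^\top U_{i+j+1}b-R$, where
$$
R=\alpha^\top\big(PWP+DYZ_0^\top+Z_0Y^\top D\big)\beta-\beta^\top PU_{i-1}a-\alpha^\top PU_{j-1}b .
$$
By (3), (9) and (10),
$$X=\tfrac1d\big(\langle\mathbf W,\Delta\rangle-\operatorname{div}\Delta\big)+\zeta.$$
Conditional integration by parts gives $\mathbb E[X\mid\mathcal H]=\mathbb E[\zeta\mid\mathcal H]$.

Given $\mathcal H$, the quantities $a,b,Z,Y$ are fixed and $X$ is a polynomial in $W$. By (4), its gradient has norm at most $CKM^3(1+\|W\|+\|Y\|)/\sqrt d$. Apply concentration conditionally and then take expectations. With Step 1, Lemma 2 and the bound on $\zeta$, this gives
$$
\|X\|_{L^p}\le CK^4\sqrt{p/d}.
$$
By Markov's inequality, $|X|$ exceeds $e$ times this bound with probability at most $e^{-p}$.

The quantity $X$ is bilinear in $(a,b)$. Choose an $\mathcal H$-measurable $1/4$-net of the unit sphere of $\mathcal S$ with at most $9^{p/10}$ points. Take a union bound over pairs of net points and over $(i,j)$. Outside an event of probability $K^29^{p/5}e^{-p}\le K^2e^{-p/2}$, we obtain
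$$|X|\le CK^4\sqrt{p/d}\,\|a\|\|b\|\qquad\text{for all }a,b\in\mathcal S\text{ and all admissible }i,j.$$

Finally, suppose that $\|W\|\le3$ and $\|Y\|\le6$. Substituting $P=Z_0Z_0^\top$ and $D=I-P$ shows that each term of $R$ is at most $Cs_i(a)s_j(b)$ in absolute value. For example,
$$|\alpha^\top DYZ_0^\top\beta|\le\big(\|Y^\top\alpha\|+6\|Z_0^\top\alpha\|\big)\|Z_0^\top\beta\|.$$
This proves (2). The total failure probability is at most $K^2e^{-p/2}+3e^{-d/4}\le2K^2e^{-p/2}$. ∎

## D Proof for Theorem 2

Asymptotic notation in this section refers to $m\to\infty$, uniformly in the other parameters. Set
$$
K=\lfloor m^{1/100}\rfloor,\quad p=\lceil d/\sqrt m\rceil,\quad \nu=\lfloor m^{1/40}\rfloor,\quad\eta=m^{-1/40},\quad\rho=m^{-1/5},
$$
$$
h=\sqrt{10/\kappa},\quad q=1-h,\quad N=\Big\lfloor\frac1{2h}\ln\frac1{12\varepsilon}\Big\rfloor,\quad L=\lfloor\log_2(N/6)\rfloor .
$$
Since $\varepsilon\le1/100$, we have $\ln\frac1{12\varepsilon}\ge\frac13\ln\frac4\varepsilon$. For large $\kappa_0$ it follows that $N=\Omega(2^{\ell/2})$. For large $\kappa_0$ and $m_0$, we therefore have
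$$
h\le\tfrac12,\quad \tfrac\ell4\le L\le\log_2m,\quad N\le\tfrac K4,\quad L\eta^2\le1,\quad d\ge C_0K^6p,\quad K^4\sqrt{p/d}=o(\rho).
$$
In particular, $\nu^L\ge m^{\ell/200}$.

Suppose that an algorithm has $S\le d/m$ bits and uses $T<\min\{\nu^L,d/m\}$ gradients. We may assume $\|\hat w\|\le1$, since projecting onto the unit ball cannot increase the error. Fix the random string, so that the algorithm is deterministic. Add a query $x_0=e_1$ at time $0$, whose answer the algorithm ignores.

### D.1 The instance

For $0\le l\le L$, a *window of level $l$* is a nonempty set of the form
$$[k\nu^l,(k+1)\nu^l)\cap\{0,\dots,T\},\qquad k\in\mathbb Z .$$
Windows of different levels are regarded as distinct. They form a tree in which each window has at most $\nu$ children. Level $L$ has just one window.

Draw $W$. For each window $J$ of level less than $L$, independently draw a $d\times d$ matrix $E_J$ with independent $\mathcal N(0,1/d)$ entries. Define
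$$
A=\frac2{h^2}\big((1+q^2)I-qW\big),\qquad B_t=-\frac{2q\eta}{h^2}\sum_{J\ni t}E_J,\qquad g_t=(A+B_t)x_t-\frac{\sqrt{1-q^2}}{h^2}e_1 .
$$

With probability $1-o(1)$, we have $\|W\|\le2+h^2/2$ and $\|E_J\|\le3$ for all $J$. On this event,
$$I\preceq A\preceq\kappa I,\qquad \|B_t\|\le\kappa L\eta\le m^{-1/100}.$$
Moreover, (4) gives $q^k\|U_k\|\le(k+1)e^{-kh/4}$, so the generating function converges. With $v_k=U_ke_1$, the minimizer is
$$
w^*=\tfrac12\sqrt{1-q^2}\sum_{k\ge0}q^kv_k . \tag{11}
$$
Since $Kh\ge m^{1/200}$, the terms with $k>K/2$ have total norm at most $1/m$. We check that $\|w^*\|\le1$ in Sec D.4.

Let $E$ be the horizontal concatenation of the $E_J$, and let $\mathbf W=[\,W\ \ E\,]$. Lift each query to
$$
z_t=\big(x_t,\ (\eta\,\mathbf 1_{t\in J}\,x_t)_J\big).
$$
This vector has one main slot and one slot for each window of level less than $L$. Write $\pi$ for the projection onto the main slot. The gradient $g_t$ is a fixed function of $x_t$ and $\mathbf Wz_t$.

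Let $V_J=\operatorname{span}\{z_t:t\in J\}$. For windows $J,J'$ of the same level, possibly equal, define
$$
\mathcal F(J,J')=\{\pi u,\ \mathbf Wu\ :\ u\in V_J+V_{J'},\ \|u\|\le1\},\qquad \theta_k(J,J')=\sup_{a,b\in\mathcal F(J,J')}|a^\top U_kb| .
$$

### D.2 Using the memory bound

Fix two windows $J,J'$ of the same level and two memory states. Consider the procedure that runs the accelerator through $J$ from the first state and through $J'$ from the second. If $J=J'$, it runs only once. This is a deterministic adaptive procedure with at most $T+1$ queries to $\mathbf W$.

Apply Lemma 1 to it, with $\mathcal S$ spanned by the columns of $Z_0$ and $Y$. For the window of level $L$, started from the initial state, include $\hat w$ in $\mathcal S$ as well. In all cases $\dim\mathcal S\le2T+3\le p/10$.

At level $0$ we make one more application. There the two states determine the queries $x_t$ and $x_{t'}$. Condition on $E$, and let
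$$\mathcal S_0=\operatorname{span}\Big\{x_t,\ x_{t'},\ \sum_{J\ni t}E_Jx_t,\ \sum_{J\ni t'}E_Jx_{t'}\Big\}.$$
This subspace does not depend on $W$. Lemma 1 with no queries gives
$$
|a^\top U_kb|\le o(\rho)\,\|a\|\|b\|\qquad(a,b\in\mathcal S_0,\ 1\le k\le K). \tag{12}
$$

There are at most $2(L+1)(T+1)^24^S$ applications in total. Since $S+T\le2d/m$ and $p\ge d/\sqrt m\ge\sqrt m$, they all succeed with probability $1-o(1)$. In particular, they hold for the states that occur in the actual run. From now on we assume this event and the event of Sec D.1.

### D.3 Induction over time scales

**Lemma 3.** *Let $k_l=6\cdot2^l-3$. For all windows $J,J'$ of level $l$, we have $\theta_k(J,J')\le\rho$ whenever $k_l\le k\le K-2$.*

*Proof.* At level $0$, every element of $\mathcal F(J,J')$ has the form $Wa+a'$ with $a,a'\in\mathcal S_0$, $\|a\|\le1$ and $\|a'\|\le9$. Since $WU_k=U_{k+1}+U_{k-1}$, the bound (12) gives $\theta_k=o(\rho)$ for $3\le k\le K-2$.

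Assume the lemma at level $l<L$, and let $J_1,J_2$ have level $l+1$. Write $u\in V_{J_1}+V_{J_2}$ as $u=\sum_Ju_J$, where $u_J\in V_J$ and $J$ runs over their distinct children. There are at most $2\nu$ of these.

Let $t_J$ be the squared norm of $u_J$ in the slots of the strict descendants of $J$. In the slot of $J$ and in the slots of its ancestors, $u_J$ equals $\eta\pi u_J$. It vanishes in all other window slots. Thus
$$
\|u_J\|^2\le(1+L\eta^2)\|\pi u_J\|^2+t_J\le2\eta^{-2}\big(\eta^2\|\pi u_J\|^2+t_J\big).
$$
No other summand touches the slots of $J$ and its descendants. Hence $\sum_J\|u_J\|^2\le2\eta^{-2}\|u\|^2$, and Cauchy–Schwarz gives
$$\sum_J\|u_J\|\le2\sqrt\nu\,\eta^{-1}\|u\|.$$
This is the step that uses the errors $B_t$. Expanding both arguments of the bilinear form and using the induction hypothesis, we obtain
$$
\theta_k(J_1,J_2)\le4\nu\eta^{-2}\rho\le4m^{-1/8}\qquad(k_l\le k\le K-2). \tag{13}
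$$

Now take $k_{l+1}=2k_l+3\le k\le K-2$, and write $k=i+j+1$ with $i,j\ge k_l+1$. In the application of Lemma 1 to the pair $(J_1,J_2)$, the columns of $Z$ are an orthonormal basis of $V_{J_1}+V_{J_2}$. So every $a\in\mathcal F(J_1,J_2)$ satisfies $\|a\|\le6$ and, by (13),
$$s_i(a)\le2\theta_i(J_1,J_2)+\theta_{i-1}(J_1,J_2)\le12m^{-1/8}.$$
The same bound holds for $s_j$. Inequality (2) now gives
$$
\theta_k(J_1,J_2)\le Cm^{-1/4}+o(\rho)\le\rho .\qquad\blacksquare
$$

### D.4 The host misses the minimizer

Consider the application of Lemma 1 to the window of level $L$. We have $e_1=\pi z_0$ and $\|z_0\|\le\sqrt2$. Lemma 3 therefore gives $s_j(e_1)\le3\sqrt2\rho$ for $k_L+1\le j\le K-2$. Also $s_0(\hat w)\le7$, and $N\ge k_L+2$. Taking $i=0$ in (2) yields
$$
|\langle\hat w,v_k\rangle|\le C\rho\qquad(N\le k\le K/2). \tag{14}
$$

By (12) at time $0$, we have $|e_1^\top U_ke_1|\le\rho$ for $1\le k\le K$. By (3), the Gram matrix of $v_0,\dots,v_{\lfloor K/2\rfloor}$ is then within $K^2\rho\le m^{-0.18}$ of the identity in operator norm. Together with (11), this gives $\|w^*\|\le\frac12+o(1)$. The instance therefore belongs to $\mathcal P(d,\kappa,\gamma)$.

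Define the test vector
$$
v=\sqrt{1-q^2}\sum_{k=N}^{\lfloor K/2\rfloor}q^{k-N}v_k .
$$
Its coefficients have squared sum at most one. So $\|v\|\le2$, and (14) gives
$$|\langle\hat w,v\rangle|\le C\sqrt K\rho=O(m^{-0.18}).$$
On the other hand, $q^N\ge e^{-2hN}\ge12\varepsilon$, while $N\le K/4$ and $q^{K/2}\le1/m$. By (11),
$$
\langle w^*,v\rangle=\tfrac12q^N\big(1-q^{2(\lfloor K/2\rfloor-N+1)}\big)+O(m^{-0.18})\ge6\varepsilon-O(m^{-0.18}).
$$
Since $\varepsilon\ge m^{-1/200}$, we conclude that $\|\hat w-w^*\|\ge2\varepsilon$.

For every fixed random string, we have shown that with probability at least $1/2$ the instance lies in $\mathcal P(d,\kappa,\gamma)$ and the error is at least $2\varepsilon$. The distribution of the instance does not depend on the random string. Averaging over the string gives
$$
\mathbb E\big[\mathbf 1\{\text{instance}\in\mathcal P(d,\kappa,\gamma)\}\,\|\hat w-w^*\|^2\big]\ge2\varepsilon^2 .
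$$
So the algorithm does not have accuracy $\varepsilon$. Every algorithm with accuracy $\varepsilon$ therefore uses
$$T\ge\min\{\nu^L,\ d/m\}\ge\min\{m^{\ell/200},\ d/m\}$$
gradients. ∎
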